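# How large the multipliers of a black-box augmented Lagrangian method must be on an infeasible convex quadratic problem

Claude

*Autonomous unpublished manuscript*

On an infeasible convex quadratic problem, the augmented Lagrangian algorithm finds the smallest feasible shift of the constraints at a linear speed. Its augmentation parameters can stay bounded, but its multipliers diverge. This paper determines how much of that divergence can be avoided. We consider methods that see the problem only through augmented Lagrangian subproblems, in which $m\ge2$ constraints are relaxed and a polyhedral constraint is kept, and whose multipliers must have norm at most $M$. Let $\sigma$ bound the norm of the smallest shift, let $L$ be the dual error bound constant, and suppose that the closest feasible problem has a multiplier of norm at most $\beta\le M/30$. The complexity is governed by $\kappa=L\sigma/M$ and has a threshold at $\kappa=1$. If $\kappa<1$ and $\beta/M$ is small enough, linear convergence at a rate independent of $m$ is possible with bounded augmentation parameters. If $\kappa>1$, the other parameters being fixed, every method, even a randomized one, needs exponentially many subproblems in $m$, already on linear problems. For large $\kappa$, the optimal number of subproblems per bit of accuracy lies between $(c\kappa)^{(m-1)/2}$ and $(C\kappa)^{(m-1)/2}$, where $c$ and $C$ are absolute constants.

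**Keywords:** Augmented Lagrangian algorithm, bounded multipliers, closest feasible problem, error bound, infeasible problem, lower complexity bound, safeguarding, smallest feasible shift.

**AMS Subject Classification:** 49M29, 65K05, 90C05, 90C20, 90C25, 90C60.

## 1 Introduction

The problem studied in this paper is

$$\begin{cases}\inf_x\ q(x)\\ Ax=b\\ x\in X,\end{cases}\tag{1.1}$$

where $q$ is convex quadratic, $X\subseteq\mathbb R^n$ is a nonempty convex polyhedron, and $A$ has $m\ge2$ rows. The equality constraints are relaxed by the augmented Lagrangian (AL), while $x\in X$ is kept in the subproblems. The constraints may be incompatible.

Write $s(x):=b-Ax$. The polyhedron $\mathcal S:=s(X)$ is the set of *feasible shifts*, and its element of least Euclidean norm is the *smallest feasible shift* $\bar s$. The *closest feasible problem* consists in minimizing $q$ over the points $x\in X$ with $s(x)=\bar s$. The dual function of (1.1) and the multiplier set of the closest feasible problem are

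$$\delta(\lambda):=\sup_{x\in X}\big(\lambda^{\mathsf T}s(x)-q(x)\big)\qquad\text{and}\qquad D:=\{\lambda:\bar s\in\partial\delta(\lambda)\}.\tag{1.2}$$

Given positive numbers $\beta$, $L$, $\sigma$, we denote by $\mathcal P$ the class of problems (1.1) such that $\|\bar s\|\le\sigma$, $\operatorname{dist}(0,D)\le\beta$, and

$$s\in\partial\delta(\lambda)\ \text{ and }\ \operatorname{dist}(\lambda,D)\le\beta\quad\Longrightarrow\quad\operatorname{dist}(\lambda,D)\le L\|s-\bar s\|.\tag{1.3}$$

This is the quasi-global error bound used by Chiche and Gilbert [4; 2016, (3.2)], whose setting is $X=\mathbb R^{n'}\times[l,u]$ with slack variables. For a general polyhedron $X$, Robinson's theorem on polyhedral multifunctions [12; 1981] shows that (1.1) belongs to such a class whenever its closest feasible problem has a solution.

It is proved in [4; theorem 3.4] that the AL algorithm, started at $\lambda_0=0$ with augmentation parameters $r_k$, generates shifts $s_k=s(x_k)$ satisfying

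$$\|s_{k+1}-\bar s\|\le\frac L{r_k}\|s_k-\bar s\|.$$

Bounded parameters therefore give linear convergence. The multipliers, however, satisfy $\|\lambda_k\|\ge\|\bar s\|\sum_{j<k}r_j$. The safeguarded methods described in [2; 2014] make the opposite choice: they confine the multiplier estimates to a bounded set, and their parameters blow up on infeasible problems. Since $D$ contains a point of norm at most $\beta$, one may hope to keep both sequences small. We ask whether some other way of choosing the subproblems can do so.

Let $N(\varepsilon)$ be the number of subproblems that the best deterministic method needs, in the worst case over $\mathcal P$, to compute $\bar s$ within $\varepsilon$ with multipliers of norm at most $M$. Let $N_{\rm rand}(\varepsilon)\le N(\varepsilon)$ be the same number for randomized methods. Precise definitions close this section. **Throughout the paper we assume**

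$$M\ge30\beta\qquad\text{and}\qquad0<\varepsilon\le\frac\beta{2L},\tag{1.4}$$

and we set

$$\kappa:=\frac{L\sigma}M,\qquad\Gamma:=\log_2\frac\beta{L\varepsilon}\ge1,\qquad d:=m-1.$$

Our first result is that $M=L\sigma$ is a sharp threshold. If $\kappa<1$ and $M\ge16\beta/(1-\kappa)^4$, a two-step variant of the AL algorithm needs $O(\Gamma)$ subproblems, with a constant that depends only on $\kappa$ (theorem 3.1). If $\kappa>1$, then (theorem 4.2)

$$N_{\rm rand}(\varepsilon)\ge\frac14\exp\Big(\frac{d\,\beta^2(1-1/\kappa)^2}{2M^2}\Big).\tag{1.5}$$

Our main result gives the complexity well beyond the threshold. For $\kappa\ge2^{14}$ (theorems 3.2 and 4.4),

$$\frac d6\Big(\frac\kappa{3200}\Big)^{d/2}\Gamma\ \le\ N_{\rm rand}(\varepsilon)\ \le\ N(\varepsilon)\ \le\ 20\,m\,(576\,\kappa)^{d/2}\,\Gamma.\tag{1.6}$$

The exponential price is thus paid for every bit of accuracy, however large $M/\beta$ is. Finally, for every $\kappa>0$, the ratio $N(\varepsilon)/\Gamma$ has the order $1/\log(1+\kappa^{-d/2})$ as $\varepsilon\to0$, up to factors depending only on $m$ (corollary 4.6).

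The difficulty comes from not knowing $\bar s$. When $\bar s$ is known, in particular when the problem is known to be feasible, $\lceil\Gamma\rceil$ subproblems with parameter $2L$ and multipliers of norm at most $2\beta$ produce a solution to a problem whose shift is within $\varepsilon$ of $\bar s$. This follows from (1.3) and lemma 2.2. When $\bar s$ is unknown, the task is to minimize the norm of the subgradients of $\delta$ over a ball. That problem is not convex, and (1.6) shows that it behaves like global optimization, although the ball contains a global minimizer well inside it.

The analysis of [4] was extended to general convex problems by Dai and Zhang [5; 2023] and by Andrews, Carpentier, and Taylor [1; 2025]. Accelerated estimates of the smallest subgradient are due to Sakabe [14; 2026]. In all these works the dual iterates diverge when $\bar s\ne0$. The closest lower bounds known to us are those of Park and Ryu [11; 2023] on the infimal displacement vector of a nonexpansive map. They are polynomial in the accuracy and do not concern the size of the iterates. Safeguarding for convex problems is studied in [6; 2025]. Subproblems with a varying shift are used in [16; 2026], where the shift comes from a separate least-squares problem, which requires direct access to the constraints. We know of no earlier bound on the cost of confining the multipliers of an infeasible problem.

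Hiding a modification of the problem, and building the problem while the method runs, are standard devices of information-based complexity [10; 1983]. The work here is to reconcile them with the error bound (1.3) and with a multiplier of small norm. The net used in section 3.2 is inspired by the approximation of convex bodies by polytopes due to Dudley [7; 1974] and to Bronshtein and Ivanov [3; 1975].

### Notation

Norms, balls, and distances are Euclidean unless otherwise indicated, and $t_+:=\max(t,0)$. The *slopes* of a maximum of finitely many affine functions are the gradients of these functions.

### The computational model

> **Step $(\lambda,\hat s,r)$**, where $\lambda,\hat s\in\mathbb R^m$ and $r\ge0$
>
> 1. A solver selects a solution $x$ to
> $$\min_{x\in X}\ q(x)+\lambda^{\mathsf T}(Ax+\hat s-b)+\frac r2\|Ax+\hat s-b\|^2.\tag{1.7}$$
> 2. The *shift* of the step is $s:=s(x)$ and its *multiplier* is $\lambda^+:=\lambda+r(\hat s-s)$.
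> 3. If $\|\lambda^+\|\le M$, the step returns $x$, $s$, and $q(x)$. Otherwise, or if (1.7) has no solution, the step is *rejected* and only this fact is returned.

A step with $\hat s=0$ is called *plain*. A *method* knows $m,n,\beta,L,\sigma,M,\varepsilon$, chooses each step from the previous answers, and finally outputs a vector. Then $N(\varepsilon)$ is the least $N$ for which some deterministic method with at most $N$ steps outputs a vector within $\varepsilon$ of $\bar s$, for every problem in $\mathcal P$ and every solver. For $N_{\rm rand}(\varepsilon)$, the method may be randomized and must succeed with probability at least $3/4$.

Three comments clarify the scope of this model.

1. The update rules are arbitrary and $r$ is not limited. Since $r=0$ is allowed, dual subgradient, cutting plane, and bundle methods are covered, as long as their trial points have norm at most $M$.
2. A safeguarded method that makes plain steps with $\|\lambda\|\le\Lambda$ and $0<r\le R$ has $\|\lambda^+\|\le\Lambda+R\sigma+2\beta$ by lemma 2.2. The lower bounds apply to it with any $M\ge30\beta$ that is at least this large.
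3. The lower bounds measure information. They do not apply to an algorithm that reads the data of (1.1), since such an algorithm can solve the problem without any step.

## 2 Problem structure

### 2.1 The dual function

Put $z:=\lambda+r\hat s$. Comparing first-order optimality conditions shows that

$$x\text{ solves (1.7)}\iff x\text{ attains the supremum defining }\delta\big(z-rs(x)\big).\tag{2.1}$$

Hence $s\in\partial\delta(\lambda^+)$, and $x$ minimizes $q$ among the points of $X$ with shift $s$. The algorithms of section 3 output the shift of a step, so they also solve exactly a problem whose shift is within $\varepsilon$ of $\bar s$.

When $r>0$, or when $X$ is bounded, (2.1) gives Rockafellar's characterization [13; 1973]

$$\lambda^+=\arg\min\Big(r\delta+\tfrac12\|\cdot-z\|^2\Big).\tag{2.2}$$

In the rest of this section the problem belongs to $\mathcal P$. For $r>0$, subproblem (1.7) is then bounded below, hence solvable [8; 1956]. Let $f$ be the function $\lambda\mapsto\delta(\lambda)-\bar s^{\mathsf T}\lambda$ minus its minimal value. Thus $f\ge0$, $D=\{f=0\}$, and $\partial f=\partial\delta-\bar s$. Since $\bar s$ is the projection of zero on $\mathcal S$,

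$$\bar s^{\mathsf T}(s-\bar s)\ge0\quad\text{and}\quad\|s-\bar s\|^2\le\|s\|^2-\|\bar s\|^2,\qquad\forall s\in\mathcal S.\tag{2.3}$$

The first part of the next lemma is [4; lemma 2.15 (iii)] in the present setting.

**Lemma 2.1 (the set $D$)**

(i) *If $\bar\lambda\in D$ and $\alpha\ge0$, then $\bar\lambda-\alpha\bar s\in D$.*

(ii) *If $s\in\partial\delta(\lambda)$ and $L\|s-\bar s\|<\beta$, then $\operatorname{dist}(\lambda,D)\le L\|s-\bar s\|$.*

Proof. [(i)] By (1.2) and (2.3), $f(\lambda-\alpha\bar s)\le f(\lambda)$ for all $\lambda$.

[(ii)] By (1.3), it suffices to exclude $\operatorname{dist}(\lambda,D)>\beta$. For $\rho>0$, let $\lambda_\rho$ minimize $\rho f+\frac12\|\cdot-\lambda\|^2$, so that $g_\rho:=(\lambda-\lambda_\rho)/\rho\in\partial f(\lambda_\rho)$. The monotonicity of $\partial f$ gives $\|g_\rho\|\le\|s-\bar s\|$. The path $\rho\mapsto\lambda_\rho$ is continuous and tends to $\lambda$ as $\rho\to0$. As $\rho\to\infty$, it stays bounded and $g_\rho\to0$, so its distance to $D$ tends to zero. If $\operatorname{dist}(\lambda,D)>\beta$, some $\lambda_\rho$ is at distance exactly $\beta$ from $D$. Then (1.3) gives $\beta\le L\|g_\rho\|<\beta$, a contradiction. □

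### 2.2 A single step

The following estimates are of a familiar kind. The moving comparison point in (ii) goes back to Spingarn [15; 1987] and is used in [4]. The last inequality underlies [1; proposition 2.2].

**Lemma 2.2 (step estimates)** *Let $s$ and $\lambda^+$ be the shift and the multiplier of a step $(\lambda,\hat s,r)$ with $r>0$, and let $\bar\lambda\in D$.*

(i) *With $\tilde z:=\lambda+r(\hat s-\bar s)$,*
$$\|\lambda^+-\bar\lambda\|\le\|\tilde z-\bar\lambda\|,\qquad r\|s-\bar s\|\le\operatorname{dist}(\tilde z,D),\qquad4rf(\lambda^+)\le\operatorname{dist}(\tilde z,D)^2.$$

(ii) *If the step is plain,*
$$\|\lambda^+-\bar\lambda\|\le\|\lambda-\bar\lambda\|+r\|\bar s\|,\qquad r\|s-\bar s\|\le\operatorname{dist}(\lambda,D),\qquad r\big(\|s\|^2-\|\bar s\|^2\big)\le2f(\lambda).$$

Proof. [(i)] We have $\tilde z-\bar\lambda=u+v$, where $u:=\lambda^+-\bar\lambda$ and $v:=r(s-\bar s)$. By convexity, $u^{\mathsf T}v\ge rf(\lambda^+)\ge0$. Therefore $\|u+v\|^2$ is at least each of $\|u\|^2$, $\|v\|^2$, and $4u^{\mathsf T}v$. This proves (i), since $\bar\lambda$ is arbitrary in $D$.

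[(ii)] For the first two inequalities, repeat the argument with $\bar\lambda-r\bar s\in D$ in place of $\bar\lambda$. For the third,
$$f(\lambda)\ge(s-\bar s)^{\mathsf T}(\lambda-\lambda^+)=r(s-\bar s)^{\mathsf T}s\ge\frac r2\big(\|s\|^2-\|\bar s\|^2\big).\qquad\square$$

## 3 Linear convergence with bounded multipliers

In this section, $\bar\lambda$ is the projection of zero on $D$, so that $\|\bar\lambda\|\le\beta$.

### 3.1 A two-step algorithm

A plain step improves the estimate of $\bar s$, but it moves the multiplier by about $r\|\bar s\|$. The next algorithm keeps the estimate and discards the move.

> **Two-step algorithm**
>
> Initialization: choose $r,R>0$ and set $\lambda_0:=0$. Repeat for $k=0,1,2,\dots$
>
> 1. Let $\hat s_k$ be the shift of the step $(\lambda_k,0,r)$.
> 2. Let $\lambda_{k+1}$ be the multiplier of the step $(\lambda_k,\hat s_k,R)$.

**Theorem 3.1 (dimension-free rate for $\kappa<1$)** *Suppose that $\kappa<1$ and $M\ge16\beta/(1-\kappa)^4$. Set*
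$$r:=\frac{1+\kappa}{2\kappa}L,\qquad R:=\frac{1+\kappa}{1-\kappa}r,\qquad\theta:=\frac{4\kappa}{(1+\kappa)^2}<1.$$
*Then, on any problem in $\mathcal P$, no step is rejected, $\lambda_k$ converges to a point of $D$, and $\|\hat s_k-\bar s\|\le\theta^{k+1}\beta/L$. In particular,*
$$N(\varepsilon)\le2\big\lceil\Gamma/\log_2(1/\theta)\big\rceil.$$

Proof. We first ignore rejections. Note that $\theta=L/r+L/R$. Let $\Delta_k:=\operatorname{dist}(\lambda_k,D)$ and suppose that $\Delta_k\le\beta$.

By lemma 2.2 (ii), $\|\hat s_k-\bar s\|\le\Delta_k/r$. The point $\tilde z$ of the second step is therefore within $(R/r)\Delta_k$ of $\lambda_k$. By lemma 2.2 (i), the shift $s$ of that step satisfies
$$L\|s-\bar s\|\le\frac LR\Big(1+\frac Rr\Big)\Delta_k=\theta\Delta_k<\beta.$$
Lemma 2.1 (ii) gives $\Delta_{k+1}\le\theta\Delta_k$. Hence $\Delta_k\le\theta^k\beta$, and the estimate on $\hat s_k$ follows from $L/r\le\theta$.

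For every $\lambda'\in D$, lemma 2.2 (i) also gives
$$\|\lambda_{k+1}-\lambda'\|\le\|\lambda_k-\lambda'\|+(R/r)\Delta_k.$$
Taking for $\lambda'$ the projection of $\lambda_k$ on $D$ shows that $\|\lambda_{k+1}-\lambda_k\|\le(2+R/r)\Delta_k$. Thus $\lambda_k$ converges, and its limit is in $D$. Taking $\lambda'=\bar\lambda$ and using lemma 2.2 (ii), we see that all multipliers have norm at most
$$r\sigma+2\beta+\frac{R\beta}{r(1-\theta)}=\frac{1+\kappa}2M+\frac{2(1-\kappa)^3+(1+\kappa)^3}{(1-\kappa)^3}\beta\le\frac{1+\kappa}2M+\frac{8\beta}{(1-\kappa)^3}\le M.$$
No step is therefore rejected. □

### 3.2 A search algorithm

When $\kappa$ is large, the plain steps that fit in the ball are too short to guarantee progress from $\lambda_k$. They do make progress from a point where $f$ is very small, and such a point can be found by searching a sphere.

Suppose that $\kappa\ge1/8$ and put $r:=M/(2\sigma)=L/(2\kappa)\le4L$. Let $J$ be the least nonnegative integer with $2^{-J}L\le r$. For $j\ge-J$, define
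$$e_j:=2^{-j}\beta/L,\qquad r_j:=\min(2^j,1)L\in[r/4,L],\qquad\Delta_j:=r_je_j=\min(1,2^{-j})\beta.$$

Let $T_j$ be a maximal subset of the sphere $\{\|\zeta\|=2\Delta_j\}$ whose points are at mutual distance at least $\Delta_j\sqrt{r/(8r_j)}$. By comparing volumes in a spherical shell, an $\eta$-separated subset of the unit sphere has at most $2m(1+2/\eta)^d$ points. Here $\eta=\sqrt{r/(32r_j)}\le1$, so that
$$|T_j|\le2m\,(288\,r_j/r)^{d/2}.\tag{3.1}$$

> **Search algorithm**
>
> Initialization: set $\lambda_{-J}:=0$ and let $\hat s_{-J}$ be the shift of the step $(0,0,r)$. Repeat for $j=-J,\dots,\lfloor\Gamma\rfloor-1$:
>
> 1. If $\|\hat s_j\|\le e_j$, let $\hat s_{j+1}$ be the shift of the step $(\lambda_j,0,4r_j)$.
> 2. Otherwise, for each $\zeta\in T_j$, compute the multiplier $\lambda_\zeta$ of the step $(\lambda_j+\zeta,\hat s_j,r_j)$ and then the shift $s_\zeta$ of the step $(\lambda_\zeta,0,r)$. Let $\hat s_{j+1}$ be an $s_\zeta$ of least norm.
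> 3. If $j<0$, set $\lambda_{j+1}:=0$. Otherwise let $\lambda_{j+1}$ be the multiplier of the step $(\lambda_j,\hat s_{j+1},4L)$.
>
> Output $\hat s_{\lfloor\Gamma\rfloor}$.

**Theorem 3.2 (upper bound for $\kappa\ge1/8$)** *Suppose that (1.4) holds and $\kappa\ge1/8$. On any problem in $\mathcal P$, the search algorithm has no rejected step, uses augmentation parameters at most $4L$, and outputs a vector within $\varepsilon$ of $\bar s$ after at most $20\,m\,(576\kappa)^{d/2}\,\Gamma$ steps.*

Proof. [Accuracy] Ignoring rejections, we prove by induction that
$$\operatorname{dist}(\lambda_j,D)\le\Delta_j\qquad\text{and}\qquad\|\hat s_j-\bar s\|\le e_j.\tag{3.2}$$
This holds for $j=-J$, since $\beta/r\le e_{-J}$. Assuming (3.2), we claim that
$$\|\hat s_{j+1}-\bar s\|\le e_j/4.\tag{3.3}$$
In case 1, this is lemma 2.2 (ii).

In case 2, (3.2) implies $\bar s\ne0$. The point $y:=\lambda_j+r_j(\hat s_j-\bar s)$ is within $2\Delta_j$ of $D$. By lemma 2.1 (i), $D$ contains a half-line starting at the projection of $y$, so $D$ meets the sphere of center $y$ and radius $2\Delta_j$. By the maximality of $T_j$, some $\zeta\in T_j$ satisfies $\operatorname{dist}(y+\zeta,D)^2\le\Delta_j^2r/(8r_j)$. For this $\zeta$, lemma 2.2 (i) gives $f(\lambda_\zeta)\le re_j^2/32$. Now (2.3) and lemma 2.2 (ii) yield
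$$\|\hat s_{j+1}-\bar s\|^2\le\|s_\zeta\|^2-\|\bar s\|^2\le2f(\lambda_\zeta)/r\le e_j^2/16,$$
which is (3.3).

If $j<0$, the induction step is complete. If $j\ge0$, the point $\tilde z$ of step 3 is within $\Delta_j$ of $\lambda_j$ by (3.3). The shift $s$ of that step thus satisfies $L\|s-\bar s\|\le\Delta_j/2<\beta$, and lemma 2.1 (ii) gives $\operatorname{dist}(\lambda_{j+1},D)\le\Delta_{j+1}$. By (3.3), the final error is at most $2^{-\lfloor\Gamma\rfloor-1}\beta/L\le\varepsilon$.

[Multipliers] Lemma 2.2 gives successively
$$\|\lambda_j-\bar\lambda\|\le\beta+\sum_{i\ge0}\Delta_i=3\beta\qquad\text{and}\qquad\|\lambda_\zeta-\bar\lambda\|\le3\beta+3\Delta_j\le6\beta.$$
The plain steps with parameter $r$ therefore have multipliers of norm at most $7\beta+M/2$. In case 1, $\|\bar s\|\le2e_j$, so the multiplier has norm at most $4\beta+8\Delta_j\le12\beta$. By (1.4), no step is rejected.

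[Count] By (3.1), iteration $j$ makes at most $5m(576\kappa)^{d/2}\min(2^{j/2},1)$ steps. The total is at most $1+5m(576\kappa)^{d/2}(\Gamma+2.5)$, which gives the announced bound since $\Gamma\ge1$. □

## 4 Lower bounds

All the problems of this section are linear and have a bounded set $X$. We write $\lambda=(t,\mu)\in\mathbb R\times\mathbb R^d$.

### 4.1 Hidden modifications

Let $P_0$ be a problem (1.1) with polytope $X_0$ and dual function $\delta_0$. We say that a problem $P$ with polytope $X$ *extends* $P_0$ if $X_0\subseteq X$ and if the two problems have the same functions $q$ and $s$ on $X_0$. The extension is *hidden at* $\lambda$ if its dual function coincides with $\delta_0$ near $\lambda$.

**Lemma 4.1 (hiding)** *Consider a finite nonempty family of extensions of $P_0$, all in $\mathcal P$. Suppose that*

(i) *the family splits into pairs whose smallest shifts are more than $2\varepsilon$ apart,*

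(ii) *at each $\lambda$ with $\|\lambda\|\le M$, the fraction of its members that are not hidden is at most $\pi$.*

*Then $N_{\rm rand}(\varepsilon)\ge1/(4\pi)$.*

Proof. Fix a solver for $P_0$. Given a step, let $\lambda^\circ$ minimize $r\delta_0+\frac12\|\cdot-z\|^2$ on the ball $\{\|\lambda\|\le M\}$. Let $P$ be hidden at $\lambda^\circ$, with dual function $\delta$.

Local minimizers of convex functions are global. Hence $\lambda^\circ$ also minimizes $r\delta+\frac12\|\cdot-z\|^2$ on the ball, and it is an unconstrained minimizer of both functions or of neither. By (2.2), the step is rejected for both problems or for neither. In the latter case, the solution $x$ selected for $P_0$ attains $\delta_0(\lambda^\circ)=\delta(\lambda^\circ)$, so it solves the subproblem of $P$ by (2.1). We equip $P$ with a solver that selects this $x$ on all such steps.

Now fix the random choices of a method with $N$ steps and run it on $P_0$. By (ii), the run is identical on all members of the family except a fraction at most $N\pi$. By (i), its output is correct for at most half of the members. Averaging over the random choices shows that, on some member, the probability of success is at most $1/2+N\pi$. □

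### 4.2 The threshold

**Theorem 4.2 (exponential cost for $\kappa>1$)** *If (1.4) holds and $\kappa>1$, then (1.5) holds. The bound is already valid for linear problems with $X=[0,1]$.*

Proof. Put $e:=\beta/L$, so that $e/\sigma=\beta/(\kappa M)\le1/30$. For $w\in\{\pm d^{-1/2}\}^d$, consider the unit vector
$$u:=\big(-e/\sigma,\ \sqrt{1-e^2/\sigma^2}\;w\big)$$
and the problem defined by
$$X=[0,1],\qquad q(x)=\beta ex,\qquad s(x)=b+exu,\qquad b=(\sigma,0).$$
It extends the problem with $X_0=\{0\}$, and its dual function is
$$\delta(\lambda)=b^{\mathsf T}\lambda+e\,(u^{\mathsf T}\lambda-\beta)_+.$$

Since $(b+eu)^{\mathsf T}u=0$, we have $\bar s=b+eu$ and $\|\bar s\|\le\sigma$. Hence $D=\{\lambda:u^{\mathsf T}\lambda\ge\beta\}$, which is at distance $\beta$ from zero. Outside $D$, the only subgradient is $b$, and $L\|b-\bar s\|=\beta$. The problem is therefore in $\mathcal P$. The smallest shifts associated with $w$ and $-w$ are more than $e\ge2\varepsilon$ apart.

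If $\|\lambda\|\le M$, then $u^{\mathsf T}\lambda\le\beta/\kappa+(w^{\mathsf T}\mu)_+$. The extension is thus hidden at $\lambda$ unless $w^{\mathsf T}\mu\ge\tau:=\beta(1-1/\kappa)$. By Hoeffding's inequality [9; 1963], the fraction of such $w$ is at most $\exp(-d\tau^2/(2M^2))$. Lemma 4.1 concludes the proof. □

### 4.3 Enforcing the error bound

Multiplying $q$, the multipliers, the augmentation parameters, and $\beta,L,M$ by a common positive factor changes neither the shifts, nor $\kappa$, nor $\Gamma$. From now on we may therefore assume that **$L=8$**.

Given $0<\gamma\le\beta$ and $0<\omega\le1$, let $I$ be the least integer with $\gamma(1+\omega)^I\ge M$. Define
$$G:=\{0\}\cup\{\pm\gamma(1+\omega)^i:0\le i\le I\},\qquad\varphi(\nu):=\max_{p\in G^d}\Big(p^{\mathsf T}\nu-\tfrac12\|p\|^2\Big).$$
Then $0\le\varphi(\nu)\le\frac12\|\nu\|^2$, and the zero set of $\varphi$ is $Z:=[-\gamma/2,\gamma/2]^d$. Moreover,
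$$\varphi(\nu)\ge\tfrac38\operatorname{dist}(\nu,Z)^2\qquad\text{if }\|\nu\|_\infty\le M.\tag{4.1}$$
Indeed, both sides are separable and even, so we may take $d=1$ and $\nu\ge\gamma/2$. If $\nu\le\gamma$, the choice $p=\gamma$ gives $\varphi(\nu)\ge2(\nu-\gamma/2)^2$. Otherwise some $p\in G$ lies in $[\nu/2,\nu]$, which gives $\varphi(\nu)\ge3\nu^2/8$.

The next lemma completes a polyhedral function into the dual function of a problem in $\mathcal P$ with a prescribed smallest shift.

**Lemma 4.3 (completion)** *Let $g$ be a maximum of finitely many affine functions on $\mathbb R^m$. Let $\bar s=(\alpha,a)$, $\bar\mu\in\mathbb R^d$, and $\bar v\in\mathbb R$ satisfy $\alpha>0$, $\|a\|\le\alpha$, $\|\bar s\|\le\sigma$, and $\|\bar\mu\|\le\beta$. Suppose that*

(i) *$\bar s^{\mathsf T}(s-\bar s)\ge0$ for every slope $s$ of $g$,*

(ii) *$g(0,\mu)\le a^{\mathsf T}\mu-\bar v$ for every $\mu\in\bar\mu+Z$.*

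*Define*
$$\nu(\lambda):=\mu-\bar\mu-\frac t\alpha a,\qquad\psi(\lambda):=\bar s^{\mathsf T}\lambda-\bar v+\tfrac13\varphi(\nu(\lambda)),\qquad\delta(\lambda):=\tfrac\beta2t_++\max\big(g(\lambda),\psi(\lambda)\big).$$
*Then any problem (1.1) with bounded $X$ and dual function $\delta$ belongs to $\mathcal P$ and has smallest shift $\bar s$.*

Proof. [Smallest shift] The set $\mathcal S$ is the convex hull of the slopes of $\delta$, since both sets have the support function $\lambda\mapsto\lim_{\tau\to\infty}\delta(\tau\lambda)/\tau$. The map $\nu$ is constant along $\bar s$, so every slope $s$ of $\psi$ satisfies $\bar s^{\mathsf T}(s-\bar s)=0$. By (i) and $\alpha>0$, every slope of $\delta$ satisfies $\bar s^{\mathsf T}(s-\bar s)\ge0$. As $\bar s$ is itself a slope (take $p=0$), it is the smallest shift.

[The set $D$] The function $f(\lambda):=\delta(\lambda)-\bar s^{\mathsf T}\lambda+\bar v$ satisfies
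$$f(\lambda)\ge\tfrac\beta2t_++\tfrac13\varphi(\nu(\lambda))\ge0.\tag{4.2}$$
Suppose that $t\le0$ and $\nu:=\nu(\lambda)\in Z$. Then $\lambda=(0,\bar\mu+\nu)+(t/\alpha)\bar s$, so (i) and (ii) give
$$g(\lambda)-\bar s^{\mathsf T}\lambda\le g(0,\bar\mu+\nu)-a^{\mathsf T}(\bar\mu+\nu)\le-\bar v.$$
Thus $f(\lambda)=0$. It follows that $D=\{\lambda:t\le0,\ \nu(\lambda)\in Z\}$. This set contains $(0,\bar\mu)$, so $\operatorname{dist}(0,D)\le\beta$.

[Error bound] Let $\Delta:=\operatorname{dist}(\lambda,D)\le\beta$ and $u:=\operatorname{dist}(\nu(\lambda),Z)$. Since $\nu$ is $2$-Lipschitz, $\|\nu(\lambda)\|_\infty\le\gamma/2+2\beta\le M$. Moving $\lambda$ by $-(t_+/\alpha)\bar s$ and then changing $\mu$ shows that $\Delta\le u+2t_+$. Hence $\Delta^2\le u^2+4\beta t_+$: this is obvious if $\Delta\le u$, and otherwise it follows from $\Delta+u\le2\beta$. By (4.1) and (4.2), $f(\lambda)\ge\Delta^2/8$. On the other hand, convexity gives $f(\lambda)\le\|s-\bar s\|\Delta$ for $s\in\partial\delta(\lambda)$. This proves (1.3) with $L=8$. □

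### 4.4 Small multiplier bounds

We start from a problem whose shifts lie on or above a paraboloid with vertex $(\sigma,0)$. For each small vector $a$, an extension adds a shift slightly below the paraboloid, with last coordinates $a$, which becomes the smallest one. Within the ball of radius $M$, this extension is visible only when $\mu$ is at distance $O(\|a\|/\sqrt\kappa)$ from $a$. There is room for about $\kappa^{d/2}$ disjoint regions of this kind at each scale of $\|a\|$, and there are about $\Gamma$ scales.

**Theorem 4.4 (exponential cost per bit)** *If (1.4) holds and $\kappa\ge2^{14}$, then*
$$N_{\rm rand}(\varepsilon)\ge\frac d6\Big(\frac\kappa{3200}\Big)^{d/2}\Gamma.$$
*The bound is already valid for linear problems with $O\big(m\sqrt\kappa\,\log(m\sigma/\varepsilon)\big)$ variables and constraints.*

Proof. Take $\omega:=\sqrt{M/\sigma}=\sqrt{8/\kappa}\le1/45$ and $\gamma:=\omega\varepsilon/\sqrt d$ in section 4.3.

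[The dual functions] Let
$$g(\lambda):=\max_{p\in G^d}\Big[t\Big(\sigma+\frac{\|p\|^2}{2\sigma}\Big)+\mu^{\mathsf T}p-\tfrac12\|p\|^2\Big].$$
For $a$ in the annulus $\Omega:=\{a\in\mathbb R^d:2\varepsilon\le\|a\|\le\beta\}$, put
$$\xi:=1-\frac{2\|a\|^2}{\sigma^2},\qquad\bar s_a:=(\xi\sigma,a),\qquad\bar\mu:=a,\qquad\bar v:=\tfrac12\|a\|^2-\tfrac12d\gamma^2.$$
Since $\|a\|\le\omega^2\sigma/30$, we have $0.9\le\xi\le1$, $\|a\|\le\xi\sigma$, and $\|\bar s_a\|\le\sigma$. For the slope $s$ of $g$ associated with $p$,
$$\bar s_a^{\mathsf T}(s-\bar s_a)=\frac\xi2\|p\|^2+a^{\mathsf T}p+(2\xi-1)\|a\|^2\ge\Big(2\xi-1-\frac1{2\xi}\Big)\|a\|^2\ge0.$$
For $\mu\in a+Z$,
$$g(0,\mu)\le\tfrac12\|\mu\|^2=a^{\mathsf T}\mu-\tfrac12\|a\|^2+\tfrac12\|\mu-a\|^2\le a^{\mathsf T}\mu-\bar v.$$
Lemma 4.3 therefore applies. Denote its functions by $\psi_a$ and $\delta_a$.

[The linear problems] By separability, $g=\sum_{i=1}^d\max_{p\in G}g_{ip}$ and $\psi_a=\sum_{i=1}^d\max_{p\in G}\psi_{aip}$, where the $g_{ip}$ and $\psi_{aip}$ are affine. Let $X$ be the polytope in the variables $\tau,\zeta\in[0,1]$ and $y_{ip},y'_{ip}\ge0$ defined by
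$$\sum_{p\in G}y_{ip}=1-\zeta,\qquad\sum_{p\in G}y'_{ip}=\zeta\qquad(1\le i\le d).$$
Define the linear functions $s$ and $q$ of a problem $P_a$ by the identity in $\lambda$
$$\lambda^{\mathsf T}s(x)-q(x)=\tfrac\beta2\tau t+\sum_{i,p}y_{ip}\,g_{ip}(\lambda)+\sum_{i,p}y'_{ip}\,\psi_{aip}(\lambda).$$
The dual function of $P_a$ is $\delta_a$, so $P_a\in\mathcal P$. It has $2+2d|G|$ variables, which is the announced size. All the $P_a$ extend the problem obtained by imposing $\zeta=0$, whose dual function is $\frac\beta2t_++g$. In particular, $P_a$ is hidden wherever $g>\psi_a$.

[Where $P_a$ is hidden] Let $\|\lambda\|\le M$, so that $|t|/\sigma\le\omega^2$, and put $u:=\|\mu-a\|$. Rounding each coordinate of $\mu$ towards zero gives $p\in G^d$ with $\|p\|\le\|\mu\|$ and $\|\mu-p\|^2\le d\gamma^2+\omega^2\|\mu\|^2$. Hence
$$g(\lambda)\ge\sigma t+\tfrac12\|\mu\|^2-\omega^2\|\mu\|^2-\tfrac12d\gamma^2.$$
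Next, $\|\nu(\lambda)\|\le u+\omega^2\|a\|/\xi\le u+\omega\|a\|$. Using $\varphi\le\frac12\|\cdot\|^2$, we get
$$\psi_a(\lambda)\le\sigma t+2\omega^2\|a\|^2+a^{\mathsf T}\mu-\tfrac12\|a\|^2+\tfrac12d\gamma^2+\tfrac13u^2+\tfrac13\omega^2\|a\|^2.$$
Subtract these estimates and use $\|\mu\|^2\le2u^2+2\|a\|^2$ and $d\gamma^2\le\omega^2\|a\|^2/4$. This gives
$$g(\lambda)-\psi_a(\lambda)\ge\big(\tfrac16-2\omega^2\big)u^2-5\omega^2\|a\|^2\ge\tfrac17u^2-5\omega^2\|a\|^2.$$
Consequently, $P_a$ is hidden at $\lambda$ unless $\mu$ belongs to the open ball $B_a$ of center $a$ and radius $6\omega\|a\|$.

[Packing] Let $\mathcal A\subseteq\Omega$ be maximal among the sets such that $\mathcal A=-\mathcal A$ and the balls $B_a$, $a\in\mathcal A$, are pairwise disjoint. It is finite, since the radii are bounded away from zero. The balls $B_y$ and $B_{-y}$ never meet, so maximality and symmetry imply that each $B_y$, $y\in\Omega$, meets some $B_a$ with $a\in\mathcal A$. Then $\|y-a\|\le6\omega(2\|a\|+\|y-a\|)$, that is,
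$$\|y-a\|\le\eta\|a\|,\qquad\text{where }\eta:=\frac{12\omega}{1-6\omega}.$$

Let $V$ be the volume of the unit ball of $\mathbb R^d$, and consider the measure with density $\|y\|^{-d}$. The annulus $\Omega$ has measure $dV\ln(\beta/(2\varepsilon))\ge dV\,\Gamma\ln2$. The ball of center $a$ and radius $\eta\|a\|$ has measure at most
$$V\Big(\frac\eta{1-\eta}\Big)^d=V\Big(\frac{12\omega}{1-18\omega}\Big)^d\le V(20\omega)^d=V\Big(\frac{3200}\kappa\Big)^{d/2}.$$
These balls cover $\Omega$, so $|\mathcal A|\ge d\,(\kappa/3200)^{d/2}\,\Gamma\ln2$.

Finally, $\|\bar s_a-\bar s_{-a}\|\ge4\varepsilon$. Lemma 4.1 applies with $\pi=1/|\mathcal A|$, and $(\ln2)/4>1/6$. □

### 4.5 Large multiplier bounds

For small $\kappa$, the two-step algorithm gains a factor of order $\kappa$ every two steps. We now show that no deterministic method does essentially better. In particular, a finite bound $M$ rules out a superlinear guarantee that is uniform over $\mathcal P$, even with unbounded augmentation parameters.

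**Proposition 4.5 (limit on the rate for $\kappa\le1$)** *There is an absolute constant $C>1$ such that, if $M\ge30\beta$ and $\kappa\le1$,*
$$\liminf_{\varepsilon\to0}\frac{N(\varepsilon)}\Gamma\ge\frac1{\log_2(C/\kappa)}.$$

Proof. Appending zero rows to $(A,b)$ preserves the conditions defining $\mathcal P$ and gives a method no further information. We may therefore take $m=2$. We answer the $N\ge1$ steps of a deterministic method, and then construct two problems consistent with the answers.

[Admissible pairs] Fix a $C^2$ function $\chi$ supported in $[-\frac12,\frac12]$, with $|\chi''|\le\frac18$ and $\chi(\tau)=\chi_0\tau$ on $[-\frac14,\frac14]$, where $0<\chi_0\le1$ is an absolute constant. Put
$$\vartheta:=\frac{\chi_0\sigma}{16M}=\frac{\chi_0\kappa}{128},\qquad w_k:=\vartheta^k\min(\beta,\sigma/4),\qquad I_0:=[-w_0,w_0].$$
A pair $(h,c)$ of $C^2$ functions on $\mathbb R$ is *admissible* if $0\le h''\le1/(4M)$, $3/4\le c''\le5/4$, and if it agrees outside $I_0$ with the initial pair
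$$h_0(p):=\frac\sigma2+\frac{p^2}{16M},\qquad c_0(p):=\frac{p^2}2.$$
On $I_0$, convexity then gives $|h'|\le w_0/(8M)\le1/256$, $\sigma/4\le h\le3\sigma/4$, and $|c'|\le\beta$. The function $\Phi(p):=h(p)h'(p)+p$ satisfies $\Phi'\ge1$ on $\mathbb R$ and $\Phi'\le2$ on $I_0$. We call its zero the *root* of the pair.

For $|t|\le2M$, the second derivative of $c-th$ lies in $[1/4,7/4]$. The convex function
$$F(\lambda):=\max_{p\in\mathbb R}\big(th(p)+\mu p-c(p)\big)\tag{4.3}$$
is finite and differentiable near the ball $\{\|\lambda\|\le2M\}$, and the maximizer is unique there.

[The answers] After $k$ steps we have an admissible pair with root $\bar p_k$, and points $\lambda_i$, $p_i$ for $1\le i\le k$. We maintain the following properties.

- The interval $I_k:=[\bar p_k-w_k,\bar p_k+w_k]$ lies in $I_0$, has no $p_i$ in its interior, and $(h'',c'')=(1/(8M),1)$ on it.
- The point $p_i$ is the maximizer in (4.3) at $\lambda_i$, and $h(p_i)$ and $c(p_i)$ have not changed since step $i$.

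They hold for $k=0$ with the initial pair.

At step $i=k+1$, let $\lambda_i=(t_i,\mu_i)$ minimize $r(F+\frac\beta2t_+)+\frac12\|\cdot-z\|^2$ on the ball of radius $2M$, and let $p_i$ be the maximizer in (4.3) at $\lambda_i$. If $\|\lambda_i\|>M$, we reject the step. Otherwise, there is a subgradient $\tau_i\in[0,1]$ of $t\mapsto t_+$ at $t_i$ such that
$$\lambda_i=z-rs_i,\qquad\text{where }s_i:=\big(h(p_i)+\tfrac\beta2\tau_i,\ p_i\big).$$
We return the shift $s_i$, the cost $c(p_i)$, and the point $x_i$ made of $\tau_i$ followed by the $i$th vertex of a unit simplex, whose dimension is specified below.

[The update] If $|p_i-\bar p_k|\ge w_{k+1}$, we keep the pair, and the two properties persist. Otherwise we replace it by
$$(h+\phi,\ c+t_i\phi),\qquad\text{where }\phi(p):=\frac{w_k^2}M\,\chi\Big(\frac{p-p_i}{w_k}\Big).$$
The support of $\phi$ is interior to $I_k$. The new pair is therefore admissible, and the earlier points $p_j$ remain critical points, hence maximizers, with unchanged values. The same holds for $p_i$, because $t_ih-c$ is unchanged and $\phi(p_i)=0$.

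Before the update, $|\Phi(p_i)|\le2w_{k+1}$. The update adds $16h(p_i)w_{k+1}/\sigma\in[4w_{k+1},12w_{k+1}]$ to $\Phi(p_i)$. The bounds on $\Phi'$ then give
$$w_{k+1}\le p_i-\bar p_{k+1}\le14w_{k+1}.$$
Hence $I_{k+1}\subseteq[p_i-w_k/4,\,p_i]\subseteq I_k$, and $\phi$ is affine on $I_{k+1}$. The two properties persist in this case too.

[Two consistent problems] After $N$ steps, consider the current pair and the pair obtained by one more update with $p_{N+1}:=\bar p_N$ and $t_{N+1}:=0$. Their roots are at least $w_{N+1}$ apart. Let $(h,c)$ be either pair and let $\bar p$ be its root, so that $|p_i-\bar p|\ge w_{N+1}$ for $i\le N$.

Put $g_i(\lambda):=th(p_i)+\mu p_i-c(p_i)$. We apply lemma 4.3 with $\omega=1$, $\gamma=w_{N+1}/2$, and
$$g:=\max_{i\le N}g_i,\qquad\bar s:=(h(\bar p),\bar p),\qquad\bar\mu:=c'(\bar p),\qquad\bar v:=c(\bar p).$$
The size conditions follow from the bounds on $I_0$. Condition (i) holds because the convexity of $h$ gives
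$$\bar s^{\mathsf T}\big((h(p_i),p_i)-\bar s\big)\ge\Phi(\bar p)(p_i-\bar p)=0.$$
Condition (ii) holds because, for $|\nu|\le w_{N+1}/4$,
$$g_i(0,\bar\mu+\nu)-\bar p\,(\bar\mu+\nu)+\bar v\le\nu(p_i-\bar p)-\tfrac38(p_i-\bar p)^2\le0.$$

Realize the resulting $\delta$ by a linear problem on the product of $[0,1]$ and a unit simplex. The first factor accounts for $\frac\beta2t_+$. The simplex has one vertex for each of $g_1,\dots,g_N$, followed by one for each affine piece of $\psi$. Its number $N+|G|$ of vertices is known before the run. By lemma 4.3, this problem is in $\mathcal P$.

Since $\Phi(\bar p)=0$, the number $\nu(\lambda)$ is the derivative at $\bar p$ of the function maximized in (4.3). On the ball of radius $2M$, we therefore have
$$F(\lambda)\ge\bar s^{\mathsf T}\lambda-\bar v+\tfrac27\nu(\lambda)^2\ge\psi(\lambda).$$
On that ball, it follows that $g_i+\frac\beta2t_+\le\delta\le F+\frac\beta2t_+$, with equalities at $\lambda_i$. As $g_i$ is tangent to $F$ at $\lambda_i$, this point still solves its defining problem when $F$ is replaced by $g_i$. Hence it minimizes $r\delta+\frac12\|\cdot-z\|^2$ on the ball. By (2.2), all the rejections were correct. For an accepted step, $x_i$ attains $\delta(\lambda_i)$, so it solves (1.7) by (2.1).

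The method thus gives the same output on two problems of $\mathcal P$ whose smallest shifts are at least $w_{N+1}$ apart. Its success requires $\vartheta^{N+1}w_0\le2\varepsilon$. The result follows with $C=128/\chi_0$. □

**Corollary 4.6 (complexity in fixed dimension)** *For each $m\ge2$, there are constants $0<c_m\le C_m$ such that, for all positive $\beta,L,\sigma$ and all $M\ge30\beta$,*
$$\frac{c_m}{\log(1+\kappa^{-d/2})}\le\liminf_{\varepsilon\to0}\frac{N(\varepsilon)}\Gamma\le\limsup_{\varepsilon\to0}\frac{N(\varepsilon)}\Gamma\le\frac{C_m}{\log(1+\kappa^{-d/2})}.$$

Proof. For $\kappa\ge2^{14}$, use theorems 3.2 and 4.4. For $\kappa\le1/8$, use proposition 4.5 and theorem 3.1, noting that $16/(1-\kappa)^4\le30$ and $\theta\le\kappa^{1/3}$. In the remaining range, theorem 3.2 bounds $N(\varepsilon)/\Gamma$ from above by a constant depending only on $m$. Decreasing $\sigma$ shrinks $\mathcal P$, so proposition 4.5 with $\kappa=1/8$ supplies the lower bound. □

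## 5 Perspectives

For large $\kappa$, the bounds (1.6) determine the base of the exponential only up to a constant factor, which we have not tried to optimize. Its exact value is open, and so is the dependence on $m$ at $\kappa=1$. Proposition 4.5 is proved only for deterministic methods.

The algorithms of section 3 use the constants $L$ and $\sigma$, and the search algorithm also uses $\beta$. The update rule of [4; section 4] needs none of them. A practical question is whether the two-step algorithm can be tuned in the same way, while keeping its multipliers of order $\beta+L\|\bar s\|$.

Finally, the hard problems of section 4 keep constraints on the original variables in the subproblems, as in the formulation (5.1) proposed in [4]. We do not claim the same lower bounds when every constraint is relaxed and $X$ only bounds the slack variables, since the answers may then reveal much more about the data.
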